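# The Best Leakage Exponent for Secure Hashing over Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure Modular Hashing maps vectors to $k$ symbols so that close vectors tend to agree and distant vectors look independent. When it is scaled to separate nearby vectors at rate $\lambda$, its collision probability at distance $r$ approaches $1/k$ like $\exp(-a\lambda^2r^2)$, with $a=\pi^3/k^2$ in every dimension. We ask how large $a$ can be for any hash with a dimension-independent guarantee of this form. We prove that the best exponent tends to $\pi/8$ as $k\to\infty$, and that a Gumbel-max hash attains this limit. As a companion result, we consider Euclidean locality sensitive hashes whose near and far collision probabilities are $1-\varepsilon$ and $q$. The least approximation factor achievable in all dimensions is asymptotic to $\varepsilon^{-1}\sqrt{(8/\pi)\log(1/q)}$ as $\varepsilon,q\to0$.**

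## I. Introduction

Alice stores hashes of her vectors with Bob, who compares them symbol by symbol. A small change in a vector should rarely change a symbol, so that Bob can recognize close pairs. Distant vectors should receive nearly independent symbols, so that he cannot tell how distant they are. How quickly can a hash pass from the first behavior to the second?

Formally, a *hash* is a jointly measurable random function $h$ from $\mathbb R^N$ to a countable alphabet. It is *$\lambda$-Lipschitz* if
$$\mathbb P(h(x)\ne h(y))\le\lambda\|x-y\|\quad\text{for all }x,y.\tag{1}$$
A hash into $\mathbb Z/k$ is *uninformative* if every $h(x)$ is uniformly distributed.

The Secure Modular Hash (SMH) of Jiménez, Raj, Portêlo and Trancoso [1] extends the binary scheme of [2]. It is $Q_k(x)=\lfloor\varphi^\top x+U\rfloor \pmod k$, with $\varphi\sim\mathcal N(0,\delta^{-2}I_N)$ and $U\sim\mathrm{unif}(0,k)$. It is uninformative, and its Lipschitz constant is $\lambda=\sqrt{2/\pi}/\delta$. Lemma 1 of [1] says that it satisfies
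$$\mathbb P(h(x)=h(y))\le\frac1k+D\,e^{-a\lambda^2\|x-y\|^2}\quad\text{for all }x,y,\tag{2}$$
with $a=\pi^3/k^2$ and $D$ independent of $N$. By Theorem 2 of [1], this value of $a$ is exact. At a given sensitivity, therefore, a larger modulus leaks over a longer range. We ask how much of this loss is forced by the alphabet, and how much is due to the modular design.

Existing work on locality sensitive hashing (LSH) gives the order of magnitude. The log-convexity argument of O'Donnell, Wu and Zhou [3], combined with (1), gives $a\le2.46$ for large $k$. Ball carving [4], [5], with randomly colored cells, approaches $a=\pi/16\approx0.196$ in high dimension. On the sphere, [6] bounds the trade-off between near and far collisions by applying isoperimetry to each cell.

In this paper we show that the limiting exponent is exactly $\pi/8\approx0.393$. The construction comes from the theory of extremes [7]–[9]. Our contribution is the matching converse, which holds for arbitrary hashes.

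The converse starts from the Gaussian multi-bubble theorem of Milman and Neeman [10]. Novaga and Song [11] apply that theorem to tilings, through a first-moment comparison averaged over the center of the Gaussian, and our first step is of the same kind. It controls the typical probability of a symbol after Gaussian smoothing, which by itself gives only the constant $\pi/4$. We gain the remaining factor of two by a quantitative argument in the spirit of Ledrappier's inequality between entropy and the bottom of the spectrum [12]. To treat ordinary LSH, we also extend Neeman's smoothing argument [13] from two cells to any number.

We first define the hash and then establish its properties and its optimality. We close by interpreting the results for Alice. Logarithms are natural throughout.

## II. The Gumbel-Max Hash

**Definition:** Let $E_1<E_2<\cdots$ be the arrival times of a unit-rate Poisson process. Let $\varphi_i\sim\mathcal N(0,\delta^{-2}I_N)$ and $c_i\sim\mathrm{unif}(\mathbb Z/k)$, all independent. Set
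$$W_\infty(x)=\arg\max_i\,(\varphi_i^\top x-\log E_i),\qquad W_k(x)=c_{W_\infty(x)}.$$

Like the SMH, this hash uses Gaussian projections with random biases. Here the projections compete, and the hash reports the color of the winner. For fixed $x$ the scores form a Poisson process with intensity proportional to $e^{-u}du$, so the winner almost surely exists and is unique. The cells of $W_\infty$ form the tessellation [8] associated with Smith's max-stable process [7].

**Definition:** The *leakage exponent* $A_k$ is the supremum of those $a$ for which there is a constant $D$ such that, for every $N$, some uninformative $\lambda$-Lipschitz hash $\mathbb R^N\to\mathbb Z/k$ satisfies (2). The *information exponent* $B_k$ is defined likewise, with (2) replaced by the mutual information bound
$$I(h(x);h(y))\le De^{-a\lambda^2\|x-y\|^2}.$$

By scaling, neither exponent depends on $\lambda$.

## III. Properties and Optimality of the Gumbel-Max Hash

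### A. Its exponent does not vanish as $k$ grows

**Theorem 1.** Let $k\ge2$, $\lambda=(1-1/k)/(\delta\sqrt\pi)$ and $a_k=\frac\pi8(1-1/k)^{-2}$. In every dimension, $W_k$ is uninformative and $\lambda$-Lipschitz. If $\|x-y\|=r$, then
$$\mathbb P(W_k(x)=W_k(y))\le\frac1k+e^{-a_k\lambda^2r^2},\qquad I(W_k(x);W_k(y))\le(k-1)e^{-2a_k\lambda^2r^2}.$$
The Lipschitz and collision bounds also hold for $k=\infty$.

*Proof:* Put $\sigma=r/\delta$, and let $\kappa$ be the probability that $x$ and $y$ have the same winner, which is called a concurrence probability in [9]. The pairs $(-\log E_i,\varphi_i)$ form a Poisson process. The expected number of points that beat a given $(u,\varphi)$ at $x$ or at $y$ is $e^{-u}m(\varphi)$, where
$$m(\varphi)=\mathbb E_{\varphi'}\max\big(e^{(\varphi'-\varphi)^\top x},e^{(\varphi'-\varphi)^\top y}\big).$$
The Mecke formula gives
$$\kappa=\mathbb E\int e^{-u}\exp(-e^{-u}m(\varphi))\,du=\mathbb E\frac1{m(\varphi)}.$$
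Factor $e^{(\varphi'-\varphi)^\top x}$ out of the maximum. The resulting weights shift the means of $\varphi$ and $\varphi'$ by the same vector, and their normalizing constants cancel. Thus, for independent standard normals $g,g'$,
$$\kappa=\kappa(\sigma)=\mathbb E_g\Big[1\Big/\mathbb E_{g'}e^{\sigma(g'-g)_+}\Big].$$
The denominator is at least $\max(1,e^{\sigma^2/2-\sigma g})\ge e^{\sigma^2/4-\sigma g/2}$. Hence $\kappa\le e^{-\sigma^2/8}=e^{-a_k\lambda^2r^2}$.

Dividing the segment from $x$ to $y$ into $n$ equal parts and using $1-1/z\le z-1$, we get
$$1-\kappa(\sigma)\le n\big(\mathbb Ee^{\sigma(g'-g)_+/n}-1\big)\longrightarrow\sigma\,\mathbb E(g'-g)_+=\sigma/\sqrt\pi .$$

Finally, the pair $(W_k(x),W_k(y))$ is one uniform symbol repeated with probability $\kappa$, and is otherwise uniform on $(\mathbb Z/k)^2$. Its entries differ with probability $(1-1/k)(1-\kappa)$. Its $\chi^2$ divergence from the uniform law is $(k-1)\kappa^2$, which bounds the mutual information. ∎

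### B. The collision probability cannot decay faster

Write
$$p_h(r)=\sup_{\|x-y\|\ge r}\mathbb P(h(x)=h(y)).$$

**Theorem 2.** There is an absolute constant $K$ such that every $\lambda$-Lipschitz hash on $\mathbb R^N$ satisfies
$$p_h(r)\ge\exp\Big(-\frac\pi8(\lambda r)^2-K\lambda r\log(\lambda r)-\frac{2(\lambda r)^3}{\sqrt N}\Big)$$
whenever $K\le\lambda r\le\sqrt N/4$.

Together with Theorem 1, this identifies the least possible $p_h(r)$ as $\exp(-(\pi/8+o(1))\lambda^2r^2)$ for $1\ll\lambda r\ll\sqrt N$. Some upper restriction is necessary, since the partitions of [4] have $p_h(r)=0$ once $\lambda r$ exceeds a constant multiple of $\sqrt N$.

The proof takes place on a torus $\mathbb T=(\mathbb R/L\mathbb Z)^N$. A *coloring* is a jointly measurable random function $f$ from $\mathbb T$ to a finite set. Let $X$ be uniform on $\mathbb T$ and $G\sim\mathcal N(0,I_N)$, independent of each other and of $f$. Define
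$$C(t)=\mathbb P\big(f(X)=f(X+\sqrt t\,G)\big),\qquad\gamma(\rho)=1-C(\rho^2),\qquad S(f)=\sqrt{\frac\pi2}\,\limsup_{\rho\to0}\frac{\gamma(\rho)}\rho,$$
$$u_i(t,x)=\mathbb P\big(f(x+\sqrt t\,G)=i\mid f\big),\qquad M_s(t)=\mathbb E\sum_iu_i(t,X)^{1+2/s}.$$

We call a hash *$(\lambda,\varepsilon)$-Lipschitz* if (1) holds with $\varepsilon\ge0$ added to its right side. Three propositions are needed. In them, $s_0$ and $K_0$ are sufficiently large absolute constants.

**Proposition 1.** Let $h$ be $(\lambda,\varepsilon)$-Lipschitz with a finite alphabet. Let $r>0$, $0<\xi<1$ and $T=\pi\lambda^2r^2/(2(1-\xi))$. There is a coloring with the same alphabet such that
$$\gamma(\rho)\le\sqrt{2/\pi}\,\rho+\varepsilon\quad\text{for all }\rho>0\tag{3}$$
and $C(T)\le p_h(r)+2e^{-N\xi^2/4}$.

*Proof:* Rescale space so that $\lambda\sqrt N=\sqrt{2/\pi}$. Then $r^2=TN(1-\xi)$. Let $F$ replace each coordinate by its distance to $L\mathbb Z$, and put $f=h\circ F$. Since $F$ is 1-Lipschitz and $\mathbb E\|G\|\le\sqrt N$, we obtain (3).

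The map $F$ is an isometry on each cube of the grid of mesh $L/2$. For large $L$, the points $X$ and $X+\sqrt T G$ lie in the same cube except with probability at most $e^{-N\xi^2/4}$. By the $\chi^2$ tail bound [14], the same quantity bounds $\mathbb P(\sqrt T\|G\|<r)$. Outside these two events, the images of the two points are at distance at least $r$. ∎

**Proposition 2.** If $s\ge s_0$ and $S(f)\le1+1/s$, then $M_s(s)\ge e^{-2}-2(\log s)/s$.

*Proof:* See Appendix A. ∎

Roughly, this says that after smoothing for time $s$, a typical symbol still has probability $e^{-s}$ or more. The next proposition turns this information about one time into a bound for all times.

**Proposition 3.** If $s\ge s_0$ and $M_s(s)\ge e^{-2}-3(\log s)/s$, then for every $T\ge0$,
$$C(T)\ge e^{-3}s^{-s}\exp\Big(-\frac T4\Big(1+K_0\frac{\log s}s\Big)\Big).$$

*Proof:* For random families of functions on $\mathbb T$, put $\langle v,w\rangle=\mathbb E\sum_iv_i(X)w_i(X)$, and let $\|\cdot\|$ be the associated norm. Let $H_T$ denote convolution with the law of $\sqrt TG$. By Fourier expansion,
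$$\langle v,H_Tv\rangle=\int_{[0,\infty)}e^{-Tz/2}\,d\mu_v(z),\tag{4}$$
where $\mu_v$ is a positive measure with mass $\|v\|^2$ and first moment $\|\nabla v\|^2$. Taking $v_i=\mathbb 1_{f=i}$ gives $C(T)$, which is therefore nonincreasing.

Put $\beta=1+2/s$ and $g_i=u_i(t,\cdot)^{\beta/2}$, so that $\|g\|^2=M_s(t)$. For $t>0$, each $u_i$ is either zero or a positive smooth solution of $\partial_tu=\frac12\Delta u$. Integration by parts gives
$$M_s'(t)=-\frac{2(\beta-1)}\beta\|\nabla g\|^2=-\frac4{\beta s}\|\nabla g\|^2 .$$
Also, $M_s$ is continuous at $0$, with $M_s(0)=1$. The mean value theorem for $\log M_s$ supplies a time $t\in(0,s)$ at which
$$\frac{\|\nabla g\|^2}{\|g\|^2}=\frac\beta4\log\frac1{M_s(s)}\le\frac12+O\Big(\frac{\log s}s\Big),\qquad\|g\|^2\ge M_s(s).$$

Fix this $t$. Let $\eta=s^{-s}$ and $v_i=(g_i-\eta^{\beta/2})_+$. Then
$$(g_i-v_i)^2=\min(u_i,\eta)^\beta\le u_i\,\eta^{\beta-1}=u_i/s^2.$$
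As $\sum_iu_i=1$, we have $\|g-v\|\le1/s$. Moreover, $\|\nabla v\|\le\|\nabla g\|$. For $s\ge s_0$ it follows that
$$\|v\|^2\ge e^{-3},\qquad\frac{\|\nabla v\|^2}{\|v\|^2}\le\frac12\Big(1+K_0\frac{\log s}s\Big).$$

The truncation ensures that $0\le v_i\le\sqrt{u_i}\,\mathbb 1_{u_i>\eta}\le u_i/\sqrt\eta$. Using the positivity of the kernel of $H_T$, and then Jensen's inequality in (4), we conclude that
$$C(T)\ge C(T+2t)=\langle u,H_Tu\rangle\ge\eta\langle v,H_Tv\rangle\ge\eta\|v\|^2\exp\Big(-\frac{T\|\nabla v\|^2}{2\|v\|^2}\Big).\qquad∎$$

*Proof of Theorem 2:* We may assume the alphabet is finite. Indeed, composing $h$ with an independent uniformly random map into $n$ symbols preserves (1) and raises $p_h$ by at most $1/n$, and we can let $n\to\infty$.

Propositions 2 and 3 with $s=\sqrt T$ show that every coloring with $S(f)\le1$ satisfies
$$C(T)\ge\exp\big(-T/4-K_1\sqrt T\log T\big)\qquad(T\ge s_0^2),\tag{5}$$
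where $K_1$ is absolute. Write $\Lambda=\lambda r$, and apply Proposition 1 with $\varepsilon=0$ and $\xi=2\Lambda/\sqrt N\le1/2$. Then $S(f)\le1$, and
$$p_h(r)\ge C(T)-2e^{-\Lambda^2},\qquad \frac T4\le\frac\pi8\Lambda^2(1+2\xi)\le\frac\pi4\Lambda^2 .$$
Since $\pi/4<1$, the subtracted term is less than half of the bound (5) when $\Lambda$ is large. Finally, $\frac\pi4\xi\Lambda^2\le2\Lambda^3/\sqrt N$. ∎

### C. The role of the alphabet size

With $k$ symbols, the bound of Theorem 2 says nothing about (2) once it falls below $1/k$. Log-convexity, as used in [3], carries it past that point.

**Theorem 3.** As $k\to\infty$,
$$\frac\pi8\Big(\frac k{k-1}\Big)^2\le\frac{B_k}2\le A_k\le\frac\pi8+O\Big(\frac{\log\log k}{\sqrt{\log k}}\Big).$$
In particular, $A_k\to\pi/8$ and $B_k\to\pi/4$.

*Proof:* The first inequality is Theorem 1. The second follows from Pinsker's inequality, which for an uninformative hash gives $\mathbb P(h(x)=h(y))-1/k\le\sqrt{I(h(x);h(y))/2}$.

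For the third, consider a coloring with $k$ symbols and $S(f)\le1$. The measure in (4) that represents $C$ has total mass 1. Its atom at zero is the expected sum of the squared volume fractions of the color classes, which is at least $1/k$. So $C-1/k$ is represented by a positive measure of mass at most 1, and Hölder's inequality gives
$$C(T)-1/k\ge\big(C(T_0)-1/k\big)^{T/T_0}\qquad(T\ge T_0>0).$$
Take $T_0=4\log k-K_2\sqrt{\log k}\,\log\log k$, with $K_2$ a large absolute constant. For large $k$, (5) gives $C(T_0)\ge2/k$, and hence $C(T)-1/k\ge k^{-T/T_0}$.

Put $\bar a_k=\pi\log k/(2T_0)$. By Proposition 1, every $\lambda$-Lipschitz hash with $k$ symbols satisfies
$$p_h(r)-\frac1k\ge\exp\Big(-\frac{\bar a_k\lambda^2r^2}{1-\xi}\Big)-2e^{-N\xi^2/4}\tag{6}$$
whenever $\pi\lambda^2r^2\ge2T_0$. Compare this with (2), letting $N\to\infty$, then $\xi\to0$, and then $r\to\infty$. We obtain $A_k\le\bar a_k$, which is the claim. ∎

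### D. Hashes that are specified at only two distances

The usual definition of LSH does not require (1) at arbitrarily small distances, so the cells may have infinite perimeter. We now show that this freedom does not change the constant.

**Theorem 4.** For every $\alpha\in(0,1/2)$ there are $\varepsilon>0$ and $K$, depending only on $\alpha$, such that every $(\lambda,\varepsilon)$-Lipschitz hash on $\mathbb R^N$ satisfies
$$p_h(r)\ge e^{-(\pi/8+\alpha)\lambda^2r^2}\qquad\text{whenever }K\le\lambda r\le\sqrt N/K.$$

One more proposition is required.

**Proposition 4.** For every $\tau>0$ there is an $\varepsilon>0$, independent of the torus and the alphabet, with the following property. Every coloring $f$ that satisfies (3) can be coupled with a coloring $f'$ such that $\mathbb P(f'(X)\ne f(X))\le\tau$ and $S(f')\le1+\tau$.

*Proof:* See Appendix B. ∎

*Proof of Theorem 4:* Fix $s\ge s_0$ with $K_0(\log s)/s\le\alpha$, and take $\varepsilon$ from Proposition 4 with $\tau=1/s$. As before, reduce to a finite alphabet, write $\Lambda=\lambda r$, and apply Proposition 1 with $\xi=2\Lambda/\sqrt N\le2/K$.

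The smoothed indicators of $f$ and $f'$ satisfy $\mathbb E\sum_i|u_i-u_i'|\le2/s$. Their values of $M_s(s)$ therefore differ by at most $4/s\le(\log s)/s$. Applying Proposition 2 to $f'$ and then Proposition 3 to $f$, we get
$$p_h(r)\ge e^{-3}s^{-s}\exp\Big(-\frac\pi8(1+\alpha)(1+2\xi)\Lambda^2\Big)-2e^{-\Lambda^2}.$$
Since $\frac\pi8(1+\alpha)<\frac\pi8+\alpha<1$, the result follows for large $K$. ∎

**Corollary.** Let $c^*(\varepsilon,q)$ be the infimum of those $c$ for which, in every dimension, some hash collides with probability at least $1-\varepsilon$ at distances at most $1$, and with probability at most $q$ at distances at least $c$. As $\varepsilon$ and $q$ tend to zero, at any relative rate,
$$c^*(\varepsilon,q)=\frac{1+o(1)}\varepsilon\sqrt{\frac8\pi\log\frac1q}.$$

*Proof:* The hash $W_\infty$ with $\lambda=\varepsilon$ gives the upper bound. Conversely, cutting a segment into pieces of length at most 1 shows that any admissible hash is $(\varepsilon,\varepsilon)$-Lipschitz. Fix $\alpha$. For small $\varepsilon$ and large $N$, Theorem 4 at $r=\max(c,K/\varepsilon)$ gives
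$$\log(1/q)\le(\pi/8+\alpha)\max(c\varepsilon,K)^2.$$
For small $q$, the maximum must be $c\varepsilon$. ∎

## IV. Applying the Bounds

Suppose that, as in [1], Alice gives Bob $J$ independent hashes of each of two vectors and keeps the keys secret. We fix $\lambda$ and $k$, let $J$ grow, and ask at what distance Bob can still tell the two strings from independent ones.

With $W_k$, Theorem 1 bounds the Kullback–Leibler divergence from independent strings by $J(k-1)e^{-2a_k\lambda^2r^2}$. This tends to zero beyond
$$\lambda r=(1+o(1))\sqrt{\frac{\log J}{2a_k}}.$$

In the other direction, suppose that a pair collides with probability $1/k+d$. By Hoeffding's inequality, Bob detects this by counting matches, with error probability at most $e^{-Jd^2/2}$. With the SMH he therefore succeeds up to $\lambda r=(1-o(1))\,k\sqrt{\log J/(2\pi^3)}$.

For large $k$ and sufficiently high dimension, (6) shows that every $\lambda$-Lipschitz hash exposes some pair with $\lambda r\ge(1-o(1))\sqrt{\log J/(2\bar a_k)}$. Since $\bar a_k/a_k\to1$, the hiding radius of $W_k$ is asymptotically the smallest possible.

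For one-byte symbols, the SMH has exponent about $4.7\times10^{-4}$, while $a_{256}\approx0.396$. At equal $\lambda$, the hiding radius of $W_{256}$ is thus about 29 times smaller as $J\to\infty$. The comparison favors $W_k$ for every $k\ge8$. For $k\le7$, the SMH exponent exceeds $a_k$.

## V. Conclusion

The decay of the SMH exponent like $1/k^2$ is a feature of its design. Among all hashes with dimension-independent guarantees, the best exponent converges to $\pi/8$. The same constant governs high-dimensional Euclidean LSH when both error probabilities are small.

We have not determined $A_k$ for any fixed $k$, nor its exact rate of convergence. Our results are also information theoretic: the key of $W_k$ is infinite, and we make no claim about its evaluation time. Can a hash with a short key and fast evaluation approach $\pi/8$? Can the loss in Theorem 2 be reduced, in high dimension, to a power of $\lambda r$?

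## VI. Appendix

### A. Proof of Proposition 2

The *Gaussian area* of a partition is half the sum of the standard Gaussian perimeters of its cells. We use the following theorem.

**Gaussian multi-bubble theorem** [10]. Let $2\le n\le d+1$. Among partitions of $\mathbb R^d$ into $n$ cells of prescribed positive Gaussian measures, the least Gaussian area is attained by the Voronoi cells of $n$ suitably placed equidistant points.

*Step 1: one Gaussian.* Consider a partition of $\mathbb R^N$ with Gaussian area $\Pi$ and measures $v_1,\dots,v_n>0$. We claim that
$$\sum_iv_i^{1+2/s}\ge e^{-2}\Big(5-\frac{4\Pi}{\sqrt s}\Big)-\frac2s\big(1+\log(2+4\Pi)\big).\tag{7}$$
This is clear for $n=1$, so let $n\ge2$. Adding dummy coordinates changes neither measures nor area. By the theorem, $\Pi$ is therefore at least the area of the partition of $\mathbb R^n$ into
$$V_i=\{z:\ z_i+b_i=\max_j(z_j+b_j)\},$$
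where the offsets $b_i$ are chosen so that $V_i$ has measure $v_i$.

Let $Z\sim\mathcal N(0,I_n)$. The outer normals of $V_i$ are $(e_j-e_i)/\sqrt2$. By the divergence theorem, $\mathbb E[Z_i;Z\in V_i]$ is the Gaussian perimeter of $V_i$ divided by $\sqrt2$. Also, $(V_i)$ maximizes $\sum_i\mathbb E[Z_i+b_i;Z\in V_i]$ over all partitions. Hence every partition $(V_i')$ with the same measures satisfies
$$\sum_i\mathbb E[Z_i;Z\in V_i']\le\sqrt2\,\Pi.$$

Let $\Phi$ be the standard normal distribution function. Put $R_i=v_i+\dots+v_n$, and define $\theta_i$ by $1-\Phi(\theta_i)=v_i/R_i$, so that $\theta_n=-\infty$. Let $V_i'$ be the set where $i$ is the first index with $z_i>\theta_i$. Its measure is $v_i$. Writing $\sqrt2\,w_i=\mathbb E[Z_i\mid Z_i>\theta_i]\ge0$, we obtain
$$\sum_iv_iw_i\le\Pi,\qquad\sum_iv_i\log\frac1{R_i}\le\int_0^1\log\frac1x\,dx=1.\tag{8}$$

If $\theta_i\le0$, then $v_i/R_i\ge1/2$. Otherwise $0<\theta_i\le\sqrt2w_i$, and
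$$\frac{v_i}{R_i}=\frac{\Phi'(\theta_i)}{\sqrt2w_i}\ge\frac{e^{-w_i^2}}{2\sqrt\pi\,w_i}.$$
In both cases $v_i\ge R_ie^{-w_i^2}/(2+4w_i)$. Since $e^{-x-y}\ge e^{-x}-y$ for $x,y\ge0$,
$$v_i^{2/s}\ge e^{-2w_i^2/s}-\frac2s\Big(\log\frac1{R_i}+\log(2+4w_i)\Big).$$

Next, $e^{-2x^2}\ge e^{-2}(5-4x)$ for $x\ge0$. On $[1/2,\infty)$, this is the tangent bound at $x=1$ for a convex function. On $[0,1/2]$, the function is concave and the bound holds at both endpoints. Insert it with $x=w_i/\sqrt s$, multiply by $v_i$ and sum. Then (8) and the concavity of the logarithm give (7).

*Step 2: averaging.* Let $\Omega_i=\{f=i\}$. The total variation of a directional derivative is at most the lower limit of the $L^1$ norms of the difference quotients. Fatou's lemma therefore gives
$$\frac1{|\mathbb T|}\,\mathbb E\sum_i|\partial_G\mathbb 1_{\Omega_i}|(\mathbb T)\le2\sqrt{2/\pi}\,S(f).$$
So the cells almost surely have finite perimeter. As $\mathbb E|G^\top\nu|=\sqrt{2/\pi}$ for unit vectors $\nu$, the expectation of $\frac12\sum_i\operatorname{Per}(\Omega_i)/|\mathbb T|$ is at most $S(f)$.

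For each $x$, consider the partition of $\mathbb R^N$ into the sets $\{z:f(x+\sqrt s\,z)=i\}$, discarding null cells. Its measures are $u_i(s,x)$. Its Gaussian area $\Pi(x)$ is $\sqrt s$ times the integral of the $\mathcal N(x,sI_N)$ density over the periodically extended interfaces. Averaging over $x$ and $f$ gives
$$\mathbb E\,\Pi(X)\le\sqrt s\,S(f)\le\sqrt s\,(1+1/s).$$
The right side of (7) is convex and decreasing in $\Pi$. By Jensen's inequality,
$$M_s(s)\ge e^{-2}\Big(1-\frac4s\Big)-\frac2s\big(1+\log(10\sqrt s)\big)\ge e^{-2}-\frac{\log s+8}s.$$
This suffices for $s\ge e^8$. ∎

### B. Proof of Proposition 4

We first find a scale at which three colors rarely meet. We then smooth at that scale and round the result to a new coloring.

*Step 1: choosing the scale.* Let $x_j=X+\rho G_j$ for $j=1,2,3$, with independent standard Gaussian vectors $G_j$. Let $\psi(\rho)$ be the probability that these points have three different colors. Put $o=(x_1+x_2+x_3)/3$ and $x_j'=3o-2x_j$, and consider the six collinear triples
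$$(x_2',x_1,x_3'),\quad(x_1',x_2,x_3'),\quad(x_1',x_3,x_2'),\quad(x_j,o,x_j')\ \ (j=1,2,3).$$

If the $x_j$ have three different colors, then in some triple the middle point differs in color from both ends. Suppose not. The first three triples force all three colors to appear among the $x_j'$, so each occurs exactly twice among the six points $x_j,x_j'$. The last three triples force the color of $o$ to occur at least three times among them, a contradiction.

For the triple $(X-\rho_1G,\,X,\,X+\rho_2G)$, the middle point differs from both ends with probability at most
$$\Gamma(\rho_1,\rho_2)=\gamma(\rho_1)+\gamma(\rho_2)-\gamma(\rho_1+\rho_2).$$
Indeed, the corresponding combination of indicators is nonnegative, and it is at least 1 on that event. In each of our six triples, the middle point is uniform and independent of the Gaussian displacement. Therefore
$$\psi(\rho)\le3\,\Gamma(\sqrt2\rho,\sqrt2\rho)+3\,\Gamma\big(\sqrt{2/3}\,\rho,\,2\sqrt{2/3}\,\rho\big).$$

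Put $\omega(\rho)=\gamma(\rho)/\rho$. By (3), $0\le\omega\le2$ on $[\varepsilon,\infty)$. For constants $b,c>0$,
$$\frac{\Gamma(b\rho,c\rho)}\rho=b\big[\omega(b\rho)-\omega((b+c)\rho)\big]+c\big[\omega(c\rho)-\omega((b+c)\rho)\big].$$
Integrate against $d\rho/\rho$ over $[\varepsilon^{2/3},\varepsilon^{1/3}]$. For small $\varepsilon$, the two brackets telescope to at most $2\log\frac{b+c}b$ and $2\log\frac{b+c}c$. Consequently, some $\rho$ in this interval satisfies
$$\psi(\rho)/\rho=O\big(1/\log(1/\varepsilon)\big),\tag{9}$$
with an absolute implied constant. Fix this $\rho$, and write $u_i=u_i(\rho^2,\cdot)$ for the colors $i\ge1$.

*Step 2: rounding.* We use a smoothing profile of the kind introduced in [13]. Let $\mathcal U=\Phi'\circ\Phi^{-1}$. Half-spaces maximize the Gaussian first moment among sets of given measure, so $\rho\|\nabla u_i\|\le\mathcal U(u_i)$ pointwise.

For $0<\eta<1/4$, define $\Psi$ on $[0,1]$ by $\Psi(0)=0$ and
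$$\Psi'(u)=c_\eta\,\frac{u(1-u)}{\mathcal U(u)}\,\mathbb 1_{[\eta,1-\eta]}(u),$$
where $c_\eta$ is chosen so that $\Psi(1)=1$. Then $\Psi(u)+\Psi(1-u)=1$, and $\Psi$ has a finite Lipschitz constant $L_\eta$. Since $\int_{\mathbb R}\Phi(1-\Phi)=1/\sqrt\pi$, we have $c_\eta\to\sqrt\pi$ as $\eta\to0$.

Put $y_i=\Psi(u_i)$, and add a new color with weight $y_0=(\frac12-\sum_{i\ge1}y_i)_+$. Normalize by setting $\hat y_i=y_i/\sum_{j\ge0}y_j$. The denominator is at least $1/2$, so almost everywhere
$$\|\nabla y_i\|\le\frac{c_\eta u_i(1-u_i)}\rho\quad(i\ge1),\qquad\sum_{i\ge0}\|\nabla\hat y_i\|\le8\sum_{i\ge1}\|\nabla y_i\|\le\frac{8c_\eta}\rho.\tag{10}$$

Following [15], take independent unit exponentials $\mathcal E_i$ and let $f'(x)=\arg\max_i\hat y_i(x)/\mathcal E_i$. Given $f$, two points $x,x'$ both choose $i$ with probability at least
$$\frac{\min(\hat y_i(x),\hat y_i(x'))}{\sum_j\max(\hat y_j(x),\hat y_j(x'))}.$$
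Summing over $i$ shows that they disagree with probability at most $\sum_i|\hat y_i(x)-\hat y_i(x')|$. If both weight vectors are supported on the same two colors, say 1 and 2, the probability is exactly $|\hat y_1(x)-\hat y_1(x')|$.

We have $f'(x)=f(x)$ whenever $u_{f(x)}(x)\ge1-\eta$. Since $\mathbb E[1-u_{f(X)}(X)]=\gamma(\rho)$, Markov's inequality gives
$$\mathbb P(f'(X)\ne f(X))\le\gamma(\rho)/\eta.\tag{11}$$

*Step 3: estimating $S(f')$.* Fix $\zeta\in(0,\eta)$ with $L_\eta\zeta<1/2$. Call $x$ *good* if two colors carry more than $1-\zeta$ of the mass of $u(x)$. At any other point, three independent draws from $u(x)$ are distinct with probability at least $\zeta^2$. Thus $X$ fails to be good with probability at most $\psi(\rho)/\zeta^2$.

Near a good point only two weights, say $y_1$ and $y_2$, can be nonzero, and $y_1+y_2\ge1-L_\eta\zeta$. We always have $u_i(1-u_i)\le\frac12(1-\sum_ju_j^2)$. So at almost every good point,
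$$\|\nabla\hat y_1\|\le\frac{\max(\|\nabla y_1\|,\|\nabla y_2\|)}{y_1+y_2}\le\frac{c_\eta\,(1-\sum_ju_j^2)}{2\rho\,(1-L_\eta\zeta)}.$$
By (3), $\mathbb E[1-\sum_ju_j(X)^2]=\gamma(\sqrt2\rho)\le2\rho/\sqrt\pi+\varepsilon$.

Now take the limit that defines $S(f')$. Use the exact two-color formula at good points and the general bound elsewhere. The uniform estimate (10) justifies dominated convergence, and we obtain
$$S(f')\le\frac{c_\eta}{1-L_\eta\zeta}\Big(\frac1{\sqrt\pi}+\frac\varepsilon{2\rho}\Big)+\frac{8c_\eta}{\zeta^2}\,\frac{\psi(\rho)}\rho .$$
Choose $\eta$, then $\zeta$, and then $\varepsilon$ sufficiently small. By (9) and $\varepsilon^{2/3}\le\rho\le\varepsilon^{1/3}$, this bound is at most $1+\tau$, and the right side of (11) is at most $\tau$. None of these choices depends on the torus or the alphabet. ∎
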